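\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Whole-Sequence Convergence of Block Sparse Spectral Ascent:\\
One Penalty, One Arc, and an Explicit Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solari proved that safeguarded Riemannian ascent on the squared-threshold
objective of block sparse PCA has finite length and converges to a critical
point, at a rate set by the Kurdyka--\L{}ojasiewicz (K\L{}) exponent. That proof
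imports the K\L{} inequality for semi-algebraic functions and an abstract
convergence theorem. We give a short proof of the full statement that imports
neither. If the required gradient inequality failed, the minimizers of one
explicit penalty polynomial would be nearly critical. Their coordinates are
eigenvalues of matrices that depend on a single parameter, so infinitely many of
them lie on one Puiseux arc. The chain rule along this arc gives a
contradiction, and a telescoping sum then yields convergence and all three
rates. Quantifier elimination, curve selection, stratification, and resolution
of singularities are not used. The proof also gives the explicit exponent
$1-7^{-pm}$ on the Stiefel manifold $\St(p,m)$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Block sparse PCA can be posed as the maximization of a sum of squared
soft-thresholded responses over orthonormal frames \cite{JNRS}. Solari
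\cite{Solari} studies a Riemannian ascent with Armijo backtracking for this
problem. The main theorem of that paper, labeled A8 there, says that the whole
sequence of iterates converges. It assumes no threshold margin, no eigengap, and
no isolation of critical points.

The line search makes the gradient norms square summable. The difficulty is to
show that they are summable. This follows from a \L{}ojasiewicz inequality,
which bounds the gradient norm below by a power, smaller than one, of the
remaining objective gap. All earlier routes to the theorem that we know take
this inequality from a general theory of semi-algebraic, subanalytic, or
analytic sets.

The usual way to prove such an inequality is to differentiate along a curve of
points that violate it, and the general theory is needed to produce the curve.
Our observation is that an approximate curve is enough. At objective level
$\tau$, it may miss both the level set and the manifold by $o(\tau)$. Such a
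curve comes from an unconstrained minimization whose critical equations reduce
to an eigenvalue problem.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the gradient inequality for quadratics on the Stiefel manifold in
about a page (Lemma~\ref{lem:arc} and Proposition~\ref{prop:gradient}). Beyond
calculus and linear algebra, the only input is Puiseux's expansion of the roots
of a one-parameter polynomial. Its one-paragraph proof is included.
\item We deduce Theorem A8 in full (Theorem~\ref{thm:main}). The deduction needs
no Lipschitz estimate for the gradient, no relative-error lemma, and no argument
that traps the iterates near a cluster point.
\item We obtain an explicit rate exponent that depends only on the size of the
frame.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} compares the proof with earlier ones.
Sections~\ref{sec:setup} and~\ref{sec:method} define the objective and the
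iteration. The theorem is stated in Section~\ref{sec:theory} and proved in
Section~\ref{sec:proofs}.

\section{Related Work}
\label{sec:related}

\subsection{Convergence from a gradient inequality}
The proof in \cite{Solari} checks sufficient ascent and relative error, takes
the nonsmooth K\L{} inequality from \cite{BDL}, and applies the abstract theorem
of \cite{ABS}. The shortest alternative we know applies the classical
\L{}ojasiewicz inequality to each quadratic piece in an analytic chart
\cite[Proposition~2.2]{SU}. It then uses the argument of Absil, Mahony, and
Andrews \cite{AMA}; see \cite[Theorem~2.3]{SU}. Both routes leave the main
difficulty inside the cited inequality.

Our last two steps are streamlined forms of known arguments. The step-size bound
is of the kind used in \cite{BAC}. The telescoping sum is \L{}ojasiewicz's
argument in the discrete form of \cite{AMA}, and the three rate regimes are
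those of \cite{AB}. Reduction to finitely many pieces is also a familiar device
\cite{LP}.

\subsection{Proofs of the gradient inequality}
In arbitrary dimension, the inequality has been proved through semianalytic and
subanalytic sets \cite{Loj,BM}, through o-minimal structures \cite{Kurdyka}, and
through resolution of singularities; see \cite{Feehan} for the last approach and
a survey. For polynomials, the usual short proofs rest on the Tarski--Seidenberg
theorem and curve selection. An appendix of \cite{Yoshizawa} treats analytic
functions of at most three variables by Weierstrass preparation, resultants, and
Puiseux series.

The closest arguments to ours are those of Kurdyka \cite{Kurdyka} and of
D'Acunto and Kurdyka \cite{DK}. They follow points of small gradient across
level sets, and \cite{DK} turns a degree bound into an explicit exponent. We
keep that idea and replace the construction of the curve. The exponent of
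\cite{DK} has already been used to obtain rates under orthogonality constraints
\cite{HY}.

\subsection{Polynomial deformations and eigenvalues}
Hanzon and Jibetean \cite{HJ} add a dominant sum of even powers to a polynomial
and find its critical points as eigenvalues, by the Stetter--M\"oller matrix
method. Lemma~\ref{lem:arc} is this device combined with Puiseux's theorem.
Related deformations are standard in algorithmic real algebraic geometry
\cite{BPR,JPT}, and effective forms of curve selection appear in \cite{JK,BR}.
Normally one must remove the deformation by a limit in order to return to the
original set. The step that we have not seen elsewhere is to tie the deformation
and the constraint penalty to the objective level. Then there is only one
parameter, and neither term has to be removed.

\section{Problem Formulation}
\label{sec:setup}
Matrices carry the Frobenius inner product and norm, and
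$\sym(M)=(M+M^\top)/2$. For $1\le m\le p$ let
\[
\St=\St(p,m)=\{X\in\R^{p\times m}:X^\top X=I\},\qquad
T_X=\{\xi\in\R^{p\times m}:\sym(X^\top\xi)=0\}.
\]
Throughout,
\[
d=pm,\qquad N=7^d,\qquad \theta_0=1-1/N .
\]

\subsection{The squared-threshold objective}
Fix data $a_1,\dots,a_n\in\R^p$, weights $\mu_j>0$, and thresholds
$\gamma_j\ge0$. For $X=[x_1,\dots,x_m]$, the objective called A-SQ in
\cite{Solari} is
\[
F(X)=\sum_{j=1}^m\sum_{i=1}^n\bigl(|\mu_ja_i^\top x_j|-\gamma_j\bigr)_+^2 .
\]
The function $u\mapsto(|u|-\gamma)_+^2$ has a continuous nondecreasing
derivative, so $F$ is convex and $C^1$. At each $u$, thresholds included, its
value and derivative agree with those of one of $0$, $(u-\gamma)^2$,
$(u+\gamma)^2$. Hence there is a finite set $\mathcal Q$ of polynomials of
degree at most two such that
\begin{equation}
\text{for every $X$, some $Q\in\mathcal Q$ has }
Q(X)=F(X)\text{ and }\nabla Q(X)=\nabla F(X).
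\label{eq:pieces}
\end{equation}

\subsection{The gradient on and off the manifold}
For a $C^1$ function $f$ and \emph{any} $Z\in\R^{p\times m}$, put
\[
\Lambda_f(Z)=\sym\bigl(Z^\top\nabla f(Z)\bigr),\qquad
\grad f(Z)=\nabla f(Z)-Z\Lambda_f(Z).
\]
If $Z\in\St$, then $\grad f(Z)$ is the Riemannian gradient, that is, the
orthogonal projection of $\nabla f(Z)$ onto $T_Z$. Since $\Lambda_f$ is
symmetric, the chain rule along any differentiable curve $Z(\tau)$ in
$\R^{p\times m}$ reads
\begin{equation}
\bigl(f(Z)\bigr)'=\ip{\grad f(Z)}{Z'}+\tfrac12\ip{\Lambda_f(Z)}{(Z^\top Z)'} .
\label{eq:chain}
\end{equation}

\section{Algorithm}
\label{sec:method}
Fix $\sigma,\rho\in(0,1)$ and $\bar t>0$. As in \cite{Solari}, the retraction
$R_X:T_X\to\St$ is assumed to satisfy
\begin{equation}
\norm{R_X(\xi)-X-\xi}\le\tfrac{C_R}{2}\norm{\xi}^2
\qquad(X\in\St,\ \xi\in T_X,\ \norm\xi\le\bar t).
\label{eq:retraction}
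\end{equation}
Start from any $X_0\in\St$. Given a direction $\eta_k\in T_{X_k}$, the
\emph{safeguarded ascent} sets $X_{k+1}=R_{X_k}(t_k\eta_k)$, where $t_k$ is the
first of $\bar t,\rho\bar t,\rho^2\bar t,\dots$ that passes the test
\begin{equation}
F\bigl(R_{X_k}(t\eta_k)\bigr)\ge F(X_k)+\sigma t\norm{\eta_k}^2 .
\label{eq:armijo}
\end{equation}
The direction analyzed in \cite{Solari} is $\eta_k=\grad F(X_k)$. The pseudocode
there also mentions gradient-related directions, so we allow any $\eta_k$ with
\begin{equation}
\ip{\grad F(X_k)}{\eta_k}\ge\kappa\norm{\eta_k}^2,\qquad
\norm{\eta_k}\ge\omega\norm{\grad F(X_k)},
\label{eq:direction}
\end{equation}
for fixed $\kappa>\sigma$ and $\omega>0$. The gradient itself is the case
$\kappa=\omega=1$.

\section{Theory}
\label{sec:theory}
Let $\Psi=-F+\iota_{\St}$, where $\iota_{\St}$ is $0$ on $\St$ and $+\infty$
elsewhere. At $X\in\St$ its limiting subdifferential is
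$-\nabla F(X)+T_X^\perp$, which has distance $\norm{\grad F(X)}$ from the
origin. So $\Psi$ has \emph{K\L{} exponent} $\theta\in[0,1)$ at $X_\star$
precisely when, for some $c>0$,
\begin{equation}
\norm{\grad F(X)}\ge c\,\bigl(F(X_\star)-F(X)\bigr)^\theta
\quad\text{for all $X\in\St$ near $X_\star$ with $F(X)<F(X_\star)$.}
\label{eq:kl}
\end{equation}
This definition is needed only for item~3 below.

\begin{theorem}[Whole-sequence convergence]
\label{thm:main}
The safeguarded ascent is well defined, and its iterates have the following
properties.
\begin{enumerate}
\item $\sum_{k\ge0}\norm{X_{k+1}-X_k}<\infty$.
\item $X_k$ converges to a point $X_\star\in\St$ with $\grad F(X_\star)=0$.
\item Suppose $\Psi$ has K\L{} exponent $\theta$ at $X_\star$. If $\theta=0$,
then $X_k=X_\star$ for all large $k$. Otherwise there are $C>0$ and
$\varrho\in(0,1)$ such that, for all $k\ge1$,
\[
\norm{X_k-X_\star}\le
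\begin{cases}
C\varrho^k, & 0<\theta\le\frac12,\\[2pt]
Ck^{-(1-\theta)/(2\theta-1)}, & \frac12<\theta<1.
\end{cases}
\]
\item In every case, $\norm{X_k-X_\star}=O\bigl(k^{-1/(N-2)}\bigr)$.
\end{enumerate}
\end{theorem}

Items 1--3 are Theorem A8 of \cite{Solari}. Item~4 is a by-product of the proof.

\section{Proofs}
\label{sec:proofs}

\subsection{An arc from eigenvalues}
A \emph{Puiseux series with denominator $q$} is a series
$\sum_{\nu\ge\nu_0}c_\nu\tau^{\nu/q}$, with $\nu_0\in\mathbb Z$, that converges
for small $\tau>0$. Such series can be added and multiplied, using a common
denominator, and they can be differentiated term by term. A nonzero series is
asymptotic to its leading term. Therefore, if a series is $O(\tau^e)$ along
\emph{one} sequence $\tau\to0^+$, then every exponent that occurs in it is at
least $e$. If it is $o(\tau^e)$ along that sequence, then every such exponent
exceeds $e$.

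We use the following classical fact, proved in Appendix~\ref{app:puiseux}.

\begin{quote}
\textbf{Puiseux's theorem.} Let $\chi(s,\lambda)\in\C[s,\lambda]$ be monic of
degree $N$ in $\lambda$. There are at most $N$ Puiseux series, each with a
denominator at most $N$, whose values at every small $\tau>0$ are the roots of
$\chi(1/\tau,\cdot)$.
\end{quote}

\begin{lemma}[Arc through solutions]
\label{lem:arc}
Let $P_1,\dots,P_d\in\R[s,z_1,\dots,z_d]$ have total degree at most $6$ in $z$.
Suppose that $\tau_\ell\to0^+$ and that each pair $(\tau_\ell,z^{(\ell)})$, with
$z^{(\ell)}\in\R^d$, solves
\begin{equation}
z_j^7=P_j(1/\tau,z),\qquad j=1,\dots,d.
\label{eq:monic}
\end{equation}
Then there is a vector $z(\tau)$ of real Puiseux series, each with a denominator
at most $N=7^d$, such that $z^{(\ell)}=z(\tau_\ell)$ for infinitely many $\ell$.
\end{lemma}

\begin{proof}
Let $v(z)$ be the vector of the $N$ monomials $z_1^{e_1}\cdots z_d^{e_d}$ with
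all $e_j\le6$. Any other monomial has a factor $z_j^7$, and replacing this
factor by $P_j(s,z)$ lowers the degree in $z$. By induction on the degree, every
monomial can be rewritten as a combination of the entries of $v(z)$ with
coefficients in $\R[s]$. Rewriting the entries of $z_iv(z)$ gives an
$N\times N$ matrix $M_i(s)$ over $\R[s]$ such that
\[
z_i\,v(z)=M_i(1/\tau)\,v(z)\qquad\text{at every solution of \eqref{eq:monic}.}
\]
One entry of $v(z)$ is $1$, so $z_i$ is an eigenvalue of $M_i(1/\tau)$.

Apply Puiseux's theorem to $\det(\lambda I-M_i(s))$. For large $\ell$, each
$z_i^{(\ell)}$ is the value at $\tau_\ell$ of one of finitely many fixed series.
Some $d$-tuple of series therefore occurs for infinitely many $\ell$. Replacing
their coefficients by their real parts does not change these real values.
\end{proof}

\subsection{The gradient inequality}

\begin{proposition}[Gradient inequality near a level set]
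\label{prop:gradient}
Let $f$ be a real polynomial of degree at most two on $\R^{p\times m}$. There
are $c,\varepsilon>0$ such that
\[
\norm{\grad f(X)}\ge c\,f(X)^{\theta_0}
\qquad\text{for all $X\in\St$ with $0<f(X)<\varepsilon$.}
\]
\end{proposition}

\begin{proof}
Suppose not. Then there are $Y_\ell\in\St$ with $\tau_\ell:=f(Y_\ell)\to0^+$ and
$\norm{\grad f(Y_\ell)}=o(\tau_\ell^{\theta_0})$. Write $z_1,\dots,z_d$ for the
entries of $Z\in\R^{p\times m}$, and define
\[
H_\tau(Z)=\norm{\grad f(Z)}^2
+\frac{(f(Z)-\tau)^2+\norm{Z^\top Z-I}^2}{\tau^2}
+\tau^2\sum_{j=1}^d z_j^8 .
\]
The polynomial $H_{\tau_\ell}$ is coercive, so it has a minimizer $Z_\ell$ on
$\R^{p\times m}$. The entries of $Y_\ell$ lie in $[-1,1]$ and $\theta_0<1$, so
\[
H_{\tau_\ell}(Z_\ell)\le H_{\tau_\ell}(Y_\ell)
\le\norm{\grad f(Y_\ell)}^2+d\,\tau_\ell^2=o(\tau_\ell^{2\theta_0}).
\]
All terms of $H_\tau$ are nonnegative. Hence, along
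$(\tau,Z)=(\tau_\ell,Z_\ell)$,
\begin{equation}
\grad f(Z)=o(\tau^{\theta_0}),\qquad f(Z)-\tau=o(\tau),\qquad
Z^\top Z-I=o(\tau),\qquad Z=O(1),
\label{eq:orders}
\end{equation}
where the last estimate follows from the third by taking the trace.

The entries of $\grad f$ have degree at most $3$, so the first two terms of
$H_\tau$ have degree at most $6$ in $Z$. After division by $8\tau^2$, the
equations $\partial H_\tau/\partial z_j=0$ thus have the form \eqref{eq:monic}.
By Lemma~\ref{lem:arc}, we may pass to a subsequence on which
$Z_\ell=Z(\tau_\ell)$, where each entry of $Z(\tau)$ is a real Puiseux series
with a denominator at most $N$.

Substitute $Z=Z(\tau)$ in \eqref{eq:orders}. Every entry on the left is a
polynomial in $\tau$ and $Z(\tau)$, and so it is a Puiseux series. The estimates
\eqref{eq:orders} are therefore bounds on exponents, and they hold as
$\tau\to0^+$ without restriction to the sequence. In particular, $Z(\tau)$ has
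no negative exponents, and its positive exponents are at least $1/N$. Termwise
differentiation gives
\[
\bigl(f(Z)\bigr)'=1+o(1),\qquad (Z^\top Z)'=o(1),\qquad
Z'=O(\tau^{1/N-1})=O(\tau^{-\theta_0}).
\]
Since $Z$ is bounded, so is $\Lambda_f(Z)$. The chain rule \eqref{eq:chain} now
says
\[
1+o(1)=o(\tau^{\theta_0})\,O(\tau^{-\theta_0})+O(1)\,o(1)=o(1),
\]
which is a contradiction.
\end{proof}

\subsection{Sufficient ascent}
Write $g_k=\norm{\grad F(X_k)}$.

\begin{lemma}[Gain and length of a step]
\label{lem:step}
Backtracking terminates, and there are $\alpha,\beta>0$ such that, for all $k$,
\begin{equation}
F(X_{k+1})-F(X_k)\ge\alpha g_k^2,\qquad \norm{X_{k+1}-X_k}\le\beta g_k .
\label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
There is $K>0$ such that, for all $X\in\St$ and $\xi\in T_X$,
\[
\norm{R_X(\xi)-X}\le K\norm\xi,\qquad \norm{R_X(\xi)-X-\xi}\le K\norm\xi^2 .
\]
This follows from \eqref{eq:retraction} when $\norm\xi\le\bar t$, and from
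$\norm{R_X(\xi)-X}\le2\sqrt m$ when $\norm\xi>\bar t$. Let $B>0$ bound
$\norm{\nabla F}$ on $\St$. Convexity of $F$, tangency of $\eta_k$, and
\eqref{eq:direction} give
\[
F\bigl(R_{X_k}(t\eta_k)\bigr)-F(X_k)
\ge\ip{\nabla F(X_k)}{R_{X_k}(t\eta_k)-X_k}
\ge t(\kappa-BKt)\norm{\eta_k}^2 .
\]
So every $t\in(0,(\kappa-\sigma)/(BK)]$ passes \eqref{eq:armijo}, and
$t_k\ge\underline t:=\min\{\bar t,\rho(\kappa-\sigma)/(BK)\}$. By
\eqref{eq:direction} and Cauchy--Schwarz,
$\omega g_k\le\norm{\eta_k}\le g_k/\kappa$. Take
$\alpha=\sigma\underline t\,\omega^2$ and $\beta=K\bar t/\kappa$.
\end{proof}

\subsection{Whole-sequence convergence and rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:step} and compactness, $F(X_k)$ increases to a finite limit
$F_\infty$, and $g_k\to0$. Put $r_k=F_\infty-F(X_k)$. If some $r_k$ is zero,
then \eqref{eq:step} gives $g_j=0$ and $X_j=X_k$ for all $j\ge k$, and every
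claim holds. Assume from now on that all $r_k$ are positive.

For $\theta\in[0,1)$, consider the condition
\begin{equation}
g_k\ge c\,r_k^\theta\qquad\text{for some $c>0$ and all large $k$.}
\label{eq:along}
\end{equation}
It holds for $\theta=\theta_0$. Indeed, by \eqref{eq:pieces}, for each $k$ one
of the finitely many polynomials $f=F_\infty-Q$, $Q\in\mathcal Q$, has
$f(X_k)=r_k$ and $\norm{\grad f(X_k)}=g_k$. Apply
Proposition~\ref{prop:gradient} to each of them, and take the smallest $c$ and
$\varepsilon$.

\emph{Finite length.} Whenever \eqref{eq:along} holds, concavity of
$r\mapsto r^{1-\theta}$ and \eqref{eq:step} give, for large $k$,
\[
r_k^{1-\theta}-r_{k+1}^{1-\theta}
\ge(1-\theta)\,r_k^{-\theta}(r_k-r_{k+1})
\ge(1-\theta)\,\alpha c\,g_k .
\]
Summing, we obtain
\begin{equation}
\sum_{j\ge k}\norm{X_{j+1}-X_j}\le\beta\sum_{j\ge k}g_j
\le\frac{\beta}{(1-\theta)\alpha c}\,r_k^{1-\theta}.
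\label{eq:tail}
\end{equation}
The choice $\theta=\theta_0$ proves item~1. Hence $X_k$ converges to some
$X_\star\in\St$. Since $g_k\to0$ and $\grad F$ is continuous, item~2 follows.

\emph{Rates.} We have $F(X_\star)=F_\infty$, so \eqref{eq:kl} implies
\eqref{eq:along} with the same $\theta$. For any $\theta$ that satisfies
\eqref{eq:along}, put $\delta=\alpha c^2$. Then \eqref{eq:tail} and
\eqref{eq:step} give, for large $k$,
\[
\norm{X_k-X_\star}=O(r_k^{1-\theta}),\qquad r_k-r_{k+1}\ge\delta\,r_k^{2\theta}.
\]
\begin{itemize}
\item If $\theta=0$, the second inequality contradicts $r_k\to0$. So only the
eventually constant case treated at the start can occur.
\item If $0<\theta\le\frac12$, then $r_k\le1$ for large $k$, and so
$0<r_{k+1}\le(1-\delta)r_k$. This gives the linear rate with
$\varrho=(1-\delta)^{1-\theta}$.
\item If $\frac12<\theta<1$, convexity of $r\mapsto r^{1-2\theta}$ gives
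\[
r_{k+1}^{1-2\theta}-r_k^{1-2\theta}
\ge(2\theta-1)\,r_k^{-2\theta}(r_k-r_{k+1})\ge(2\theta-1)\delta .
\]
Hence $r_k=O(k^{-1/(2\theta-1)})$, which gives the stated power rate.
\end{itemize}
Enlarging $C$ covers the finitely many early indices and proves item~3. Finally,
$\theta_0\in(\frac12,1)$ satisfies \eqref{eq:along}, and
$(1-\theta_0)/(2\theta_0-1)=1/(N-2)$. This proves item~4.
\end{proof}

\section{Limitations}
\label{sec:limitations}
The gradient inequality itself is classical, and the main simplification is in
its proof. That proof uses the polynomial form of the pieces and of the
constraint. It does not give \L{}ojasiewicz's theorem for general analytic
functions. We did not optimize $N$ and claim no improvement over exponents that
can be derived from \cite{DK}. Special quadratic objectives on $\St$ have the
much better exponent $\frac12$ \cite{LWS}.

As in \cite{Solari}, the limit is a critical point and need not be a maximizer,
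and the result concerns the safeguarded iteration in exact arithmetic. The
numerical fallback described there is never triggered in this setting. The
gradient exists everywhere, backtracking terminates, and $X+\xi$ has full column
rank for $\xi\in T_X$, because $(X+\xi)^\top(X+\xi)=I+\xi^\top\xi$.

\section{Conclusion}
\label{sec:conclusion}
Whole-sequence convergence follows from two properties of the squared-threshold
objective. Convexity controls the line search, and the finitely many quadratic
pieces each satisfy a gradient inequality. To prove that inequality it suffices
to differentiate along an approximately feasible arc, and the minimizers of
$H_\tau$ supply one.

\appendix
\section{Proof of Puiseux's Theorem}
\label{app:puiseux}
This is the standard argument. The factors of $\chi$ can be taken monic in
$\lambda$, so we may assume that $\chi$ is irreducible. Its discriminant in
$\lambda$ is then a nonzero polynomial in $s$. Hence, for some $\varepsilon>0$,
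the roots of $\chi(1/\tau,\cdot)$ are simple and locally holomorphic on the
punctured disc $0<|\tau|<\varepsilon$. Put $\tau=e^w$. The half-plane
$\operatorname{Re}w<\log\varepsilon$ is simply connected, so on it the roots are
given by at most $N$ holomorphic functions of $w$. The shift
$w\mapsto w+2\pi\mathrm i$ permutes these functions. Each of them therefore has
period $2\pi\mathrm iq$ for some $1\le q\le N$, and is a holomorphic function of
$u=e^{w/q}$ on a punctured disc. A root of a monic polynomial has modulus at
most one plus the largest modulus of a coefficient. So this function is bounded
by a power of $1/|u|$ near $u=0$, and it has at worst a pole there. For real
$w$, its Laurent expansion in $u=\tau^{1/q}$ is the required series. \qed

\end{document}
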